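\documentclass[conference]{IEEEtran}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\begin{document}

\title{Shortest programs and an algorithmic\\ analogue of Kamae's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary sequence \(y\) selects a subsequence from every other binary sequence.
Takahashi (2011) showed that, if \(y\) is weakly random for a computable measure and its ones have positive density, then \(y\) has complexity rate zero exactly when it always selects, from a sequence of rate one, a subsequence of rate one given the corresponding prefixes of \(y\).
We give a short, self-contained proof by concatenating shortest programs.
It uses no measure, arithmetic coding or monotone complexity, and its only assumption is that the ones of \(y\) have positive lower density.
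\end{abstract}

\section{Introduction}
This paper concerns the effect on a random sequence of keeping only the bits at a prescribed set of positions.
Among the sets of positive lower density, Kamae \cite{kamae73} identified those that preserve normality.
Takahashi \cite{tak1} obtained a counterpart in which normality is replaced by maximal rate of Kolmogorov complexity.
We give a simpler proof of that result, which also shows that its randomness assumption on the set of positions is unnecessary.

Write \(\Omega=\{0,1\}^{\mathbb N}\), and \(x_1^n=x_1\cdots x_n\) for \(x\in\Omega\).
For \(x,y\in\Omega\), deleting from \(x\) every \(x_i\) with \(y_i=0\) leaves a subsequence \(x/y\). The same operation on prefixes gives \(x_1^n/y_1^n\).
The length of a finite string \(s\) is \(|s|\), and logarithms are binary.
Fix an optimal prefix machine \(U\). Put \(K(s|w)=\min\{|p| : U(p,w)=s\}\), and write \(K(s)\) when \(w\) is empty; see \cite{LV}.

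For \(y\) with \(\liminf_n\frac1n\sum_{i=1}^n y_i>0\), Kamae's theorem says that \(x/y\) is normal for every normal \(x\) if and only if \(y\) is completely deterministic.
The ``if'' part goes back to Weiss \cite{weiss71}.
Van Lambalgen \cite{lambalgen87} asked for a version with Martin-L\"of randomness in place of normality and \(K(y_1^n)/n\to0\) in place of determinism.

Takahashi \cite[Proposition~1]{tak1} treats a variant in which both sides are expressed by complexity rates.
It is the equivalence in Proposition~\ref{main} below, under two assumptions: \(\lim_n\frac1n\sum_{i=1}^n y_i\) exists and is positive, and \(y\) is {\it weakly random}, meaning that
\begin{equation}\label{weak}
\lim_{n\to\infty}\frac1n K(y_1^n)=\lim_{n\to\infty}-\frac1n\log P(y_1^n)
\end{equation}
for some computable probability \(P\).
The proof is sketched in \cite{tak1} and expanded in \cite{tak2,tak3}.
Its harder half takes an arithmetic code of \(y\) with respect to \(P\), whose prefixes must be both computable from and decodable to those of \(y\).
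It then estimates the monotone complexity of the code by (\ref{weak}), interpolates between code lengths, and returns to \(K\).

We keep Takahashi's idea of letting \(y\) select from a compressed copy of itself.
Our copy is just a list of shortest programs for widely spaced prefixes of \(y\).
It is never decoded, and at the end of each program everything before that program is negligible.
So none of the steps above is needed, and neither is (\ref{weak}).
The easier half is Takahashi's argument, reduced to one inequality.
Blockwise compression was used to raise complexity rates by Doty \cite{doty} and by Bienvenu, Doty and Stephan \cite{BDS}.
Closest to our construction is a step of Zhao \cite[proof of Lemma~3.5]{zhao}, who, in work on \(K\)-degrees, appends a conditional shortest program to a string and estimates the result by (\ref{prefix}) below and a sharper form of (\ref{chain}).

We use two known facts about finite strings.
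Their usual proofs are included, so that the argument rests only on subadditivity and other immediate properties of \(K\).
The constants in both depend only on \(U\).

{\it Prefixes of shortest programs.}
If \(uv\) is a shortest program for \(s\) given \(w\), then
\begin{equation}\label{prefix}
K(u|w)\geq |u|-O(1).
\end{equation}
Indeed, \(v'\mapsto U(uv',w)\) is a prefix machine with condition \((w,u)\), so \(K(s|w,u)\leq|v|+O(1)\).
Hence \(|u|+|v|=K(s|w)\leq K(u|w)+|v|+O(1)\).

{\it The chain rule} (Kolmogorov and Levin, see \cite{ZL,LV}).
If \(m=|wu|\geq2\), then
\begin{equation}\label{chain}
K(wu)\geq K(w)+K(u|w)-O(\log m).
\end{equation}
Indeed, let \(a=K(wu)\), and enumerate the fewer than \(2^{a+1}\) pairs \((w',u')\) with \(|w'|=|w|\), \(|u'|=|u|\) and \(K(w'u')\leq a\).
Let the number of partners of \(w\) lie in \([2^j,2^{j+1})\).
Given \(w\), an index of \(j+1\) bits specifies \(u\).
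An index of \(a+1-j\) bits specifies \(w\) among the strings that acquire at least \(2^j\) partners.
The parameters \(|w|,|u|,a,j\) cost \(O(\log m)\) bits, and adding the two bounds gives (\ref{chain}).

\begin{prop}\label{main}
Let \(y\in\Omega\) satisfy \(\rho:=\liminf_n\frac1n\sum_{i=1}^n y_i>0\).
Then (i) and (ii) are equivalent.\\
(i) \(\lim_{n\to\infty}K(y_1^n)/n=0\).\\
(ii) Every \(x\in\Omega\) with \(\lim_{n\to\infty}K(x_1^n)/n=1\) satisfies
\[\lim_{n\to\infty}\frac{K(x_1^n/y_1^n\,|\,y_1^n)}{|x_1^n/y_1^n|}=1.\]
\end{prop}
\noindent Proof) Put \(c(n)=\sum_{i=1}^n y_i=|x_1^n/y_1^n|\).

\noindent (i) \(\Rightarrow\) (ii)\\
We can describe \(x_1^n\) by giving \(y_1^n\), then the selected bits, then the \(n-c(n)\) other bits verbatim. Thus
\[K(x_1^n)\leq K(y_1^n)+K(x_1^n/y_1^n\,|\,y_1^n)+n-c(n)+O(1).\]
If \(K(y_1^n)=o(n)\) and \(K(x_1^n)=n+o(n)\), this gives the left half of
\[c(n)-o(n)\leq K(x_1^n/y_1^n\,|\,y_1^n)\leq c(n)+O(1).\]
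The right half holds because \(y_1^n\) determines \(c(n)\).
Divide by \(c(n)\) and use \(\rho>0\).

\noindent (ii) \(\Rightarrow\) (i)\\
Assume that (i) fails, and fix \(\delta\) with
\[0<\delta<\limsup_{n\to\infty} K(y_1^n)/n\leq1.\]
Let \(w_0\) be empty. Given \(w_{k-1}\), choose \(n_k\) with
\begin{equation}\label{choice}
\log n_k>|w_{k-1}|,\qquad K(y_1^{n_k}|w_{k-1})>\delta n_k.
\end{equation}
This is possible because a fixed condition changes \(K\) by a bounded amount.
Let \(p_k\) be a shortest program for \(y_1^{n_k}\) given \(w_{k-1}\), namely the first one found when all programs of that length are run in parallel.
Then \(\delta n_k<|p_k|=O(n_k)\). Put
\[w_k=w_{k-1}p_k,\qquad x=p_1p_2p_3\cdots.\]
Note that \(n_k\to\infty\). The constants below depend only on \(U\) and \(\delta\).

First, \(x\) has rate one.
For large \(m\), write \(x_1^m=w_ku\) with \(k\geq1\) and \(u\) a prefix of \(p_{k+1}\).
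Since \(K(w_k)\geq K(p_k|w_{k-1})-O(1)\), we get from (\ref{chain}) and then (\ref{prefix})
\begin{align*}
K(x_1^m)&\geq K(p_k|w_{k-1})+K(u|w_k)-O(\log m)\\
&\geq |p_k|+|u|-O(\log m)\\
&=m-|w_{k-1}|-O(\log m).
\end{align*}
Here \(|w_{k-1}|<\log n_k<\log(m/\delta)\) by (\ref{choice}).
As always \(K(x_1^m)\leq m+O(\log m)\), so \(K(x_1^m)/m\to1\).

Second, the selected bits are compressible.
Let \(n=n_k\) and \(l=\lfloor\delta n\rfloor\), so that \(l\leq n\) and \(x_1^l\) is a prefix of \(w_k\).
Given \(y_1^n\), we can compute \(p_k\), and hence \(x_1^l\), from \(w_{k-1}\), \(|p_k|\) and \(l\).
By (\ref{choice}) these data take \(O(\log n)\) bits, and they yield the first \(c(l)\) selected bits.
Writing out the remaining ones gives
\[K(x_1^n/y_1^n\,|\,y_1^n)\leq c(n)-c(l)+O(\log n).\]
Now \(c(l)/c(n)\geq c(l)/n\geq\delta\rho-o(1)\) and \(\log n=o(c(n))\).
So along \(n=n_k\) the ratio in (ii) is at most \(1-\delta\rho+o(1)\), and (ii) fails.
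\qed

\begin{example}
The proposition covers sequences that are not weakly random.
Take a Martin-L\"of random \(r\), and form \(y\) by overwriting the positions in \((k!,(k+1)!]\) with \(0101\cdots\) for every odd \(k\).
The ones of \(y\) have density \(1/2\).
Along \(n=(k+1)!\), the ratio \(K(y_1^n)/n\) tends to \(0\) for odd \(k\) and to \(1\) for even \(k\).
Thus no \(P\) satisfies (\ref{weak}).
By Proposition~\ref{main}, (ii) fails, although \(\liminf_n K(y_1^n)/n=0\).
\end{example}

\begin{example}
The density assumption cannot simply be deleted.
Let \(y_i=1\) exactly when \(i\) is a square, and form \(x\) from a Martin-L\"of random sequence by putting zeros at the squares.
Then (i) holds and \(K(x_1^n)\geq n-O(\sqrt n)\), but \(x/y=000\cdots\).
\end{example}

\end{document}
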